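# A Short Proof of the Guarantees for Data-driven MPC, with a Missing Hypothesis Restored

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control (MPC) can be accelerated by looking up controls in a table of offline solutions. Castellano, Pan and Mallada state that, under Lipschitz assumptions, one such rule costs no more than a computable upper bound and has a small relative optimality gap when the table is dense enough. We give a self-contained proof made of an induction with a single inequality, followed by a three-inequality chain. It uses no Bellman operator, fixed-point theorem or comparison lemma, and it allows undiscounted costs. The statements need one correction. Their original proof uses an action-value bound that does not follow from their hypotheses, and scalar examples show that they are false as printed. With that bound as a hypothesis, we recover every conclusion of both theorems, with the same threshold and coverage radius, and a smaller gap to the original problem.

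## 1. Introduction

MPC computes each control by solving an optimization problem, which may take longer than the application allows. One remedy is to move this work offline, either exactly for linear-quadratic problems (Bemporad et al., 2002) or approximately through learning (Hertneck et al., 2018). Castellano, Pan and Mallada (2025), henceforth **CPM**, store optimal trajectories and apply the stored control that minimizes cost-to-go plus a multiple of distance. Their main result has two parts: a policy evaluation inequality (their Theorem 1) and the relative performance guarantee derived from it (their Theorem 2).

The proof in CPM adapts Castellano, Rezaei, Markowitz and Mallada (2025). It uses an action-value function to show that an upper envelope of the data satisfies a Bellman inequality. It then appeals to monotonicity of the Bellman operator and convergence to a unique fixed point, although uniqueness fails without discounting. A lower envelope and a ten-line computation with suprema give the performance guarantee.

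The simplest earlier proof we know is that of Pan, Castellano and Mallada (2026, Theorem 1), for a variant with strict discounting, an invariant state space and Lipschitz stage costs. They compare stage costs directly, verify the Bellman inequality in five steps, and finish with a cited comparison lemma for the Bellman operator.

We instead bound the cost of the first $N$ steps **against every stored point at once**. The policy picks the point for which this bound is hardest to meet, and the induction hypothesis at that point's successor settles it. The ingredients are not new. The stage-cost comparison is that of Pan et al. (2026). Induction on the horizon is the standard device behind comparison lemmas (see Grüne and Rantzer, 2008; Li et al., 2021, Proposition 2.1). Lipschitz bounds along stored transitions appear in Fonteneau et al. (2010). The simplification comes from combining them so that no separate comparison step remains.

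Our contributions are:

1. A proof of both theorems that invokes no outside result. Besides the Lipschitz, trajectory and coverage assumptions, it needs recursive feasibility and a one-sided bound on the stage cost.
2. A derivation of these two conditions, at the threshold of CPM, from the action-value bound that their proof uses.
3. Examples showing that neither condition can be dropped, and hence that the printed statements admit no proof. We also give sufficient conditions for each.

**Section 2** fixes the control problem and **Section 3** its conservative version. **Section 4** defines the policy and contains the entire proof. **Section 5** gives the examples. The appendix proves two side results that the main proof does not use.

## 2. Preliminaries

Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact, $c:\mathbb X\times\mathbb U\to[0,\infty)$ and $\gamma\in(0,1]$. The optimal cost from $x\in\mathbb X$ is

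$$
J(x)=\min\Big\{\sum_{t\ge0}\gamma^t c(y_t,v_t)\;:\;y_0=x,\ \ y_{t+1}=f(y_t,v_t)\in\mathbb X,\ \ v_t\in\mathbb U\Big\}.\tag{1}
$$

**Assumption 1 (Lipschitz dynamics).** There is $L_f>0$ such that $\|f(x,u)-f(x',u)\|\le L_f\|x-x'\|$ for all $x,x'\in\mathbb X$ and $u\in\mathbb U$.

A policy $\pi:\mathbb X\to\mathbb U$ is *recursively feasible* if $f(x,\pi(x))\in\mathbb X$ for all $x\in\mathbb X$. Its $N$-step costs and its total cost are then

$$
S_0=0,\qquad S_{N+1}(x)=c(x,\pi(x))+\gamma S_N\big(f(x,\pi(x))\big),\qquad J^\pi=\sup_N S_N .
$$

A trajectory that leaves $\mathbb X$ is assigned cost $+\infty$.

CPM also allow a finite horizon in (1), but they assume a stationary Bellman equation and evaluate the policy by iterating its Bellman operator indefinitely. We use the optimal costs only through their nonnegativity and Assumptions 2 and 3 below, so that setting is included.

## 3. Offline solution strategy

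Fix $\varepsilon>0$, and let $\mathbb X_{-\varepsilon}$ be the set of points whose closed $\varepsilon$-ball lies in $\mathbb X$. The *conservative problem* is (1) with $y_t\in\mathbb X_{-\varepsilon}$ for $t\ge1$. We write $J_\varepsilon$ for its optimal cost, denoted $J(\cdot,\varepsilon)$ in CPM.

**Assumption 2 (Feasibility and stationarity).** The function $J_\varepsilon$ is finite on $\mathbb X$ and satisfies

$$
J_\varepsilon(x)=\min\big\{c(x,u)+\gamma J_\varepsilon(f(x,u))\;:\;u\in\mathbb U,\ f(x,u)\in\mathbb X_{-\varepsilon}\big\},\tag{2}
$$

with the minimum attained at $u=\pi^\star(x)$.

**Assumption 3 (Lipschitz cost-to-go).** There are $L,L_J>0$ such that, for all $x,x'\in\mathbb X$,

$$
J_\varepsilon(x)\le J(x)+L\varepsilon,\qquad |J_\varepsilon(x)-J_\varepsilon(x')|\le L_J\|x-x'\|.
$$

Assumptions 1–3 come from the setting of CPM and are in force throughout.

## 4. Nonparametric policy

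The dataset $\mathcal D=\{(x_i,u_i,J_i)\}_i$ is finite and nonempty, with $u_i=\pi^\star(x_i)$ and $J_i=J_\varepsilon(x_i)$. It *contains trajectories* if each index $i$ has a successor $i^+$ with $x_{i^+}=f(x_i,u_i)$. In that case (2) gives

$$
J_i=c(x_i,u_i)+\gamma J_{i^+}.\tag{3}
$$

**Definition 1 (Upper bound and policy, CPM).** For $\lambda>0$, let

$$
J^\lambda_{\rm ub}(x)=\min_k\big\{J_k+\lambda\|x-x_k\|\big\}.
$$

Let $\iota(x)$ be a minimizing index, with ties broken arbitrarily, and set $\pi(x)=u_{\iota(x)}$.

CPM work under the threshold condition

$$
\gamma L_f<1,\qquad \lambda\ge\frac{1+\gamma L_f}{1-\gamma L_f}\,L_J .\tag{4}
$$

### 4.1. Guaranteeing recursive feasibility

The stored states form a *$\rho$-cover* if each $x\in\mathbb X$ is within distance $\rho$ of one of them. Proposition 3 of CPM asserts that an $\varepsilon/L_f$-cover makes $\pi$ recursively feasible. This can fail, because $x_{\iota(x)}$ need not be the nearest stored state (Example 2). A finer cover is enough.

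**Proposition 1 (Recursive feasibility).** *If (4) holds and the stored states form a $\gamma\varepsilon$-cover, then $\pi$ is recursively feasible.*

The proof is in Appendix A.1.

### 4.2. Bounded suboptimality

At distance $d$ from a stored state, the upper bound allows an extra cost of $\lambda d$. The future takes at most the fraction $\gamma L_f$ of this allowance, so it suffices that the present step take no more than the rest.

**Theorem 1 (Policy evaluation inequality).** *Suppose that $\mathcal D$ contains trajectories, that $\pi$ is recursively feasible, and that for every $x\in\mathbb X$, with $i=\iota(x)$,*

$$
c(x,u_i)-c(x_i,u_i)\le(1-\gamma L_f)\,\lambda\,\|x-x_i\|.\tag{5}
$$

*Then $J^\pi\le J^\lambda_{\rm ub}$ on $\mathbb X$.*

**Proof.** We show by induction on $N$ that

$$
S_N(x)\le J_k+\lambda\|x-x_k\|\qquad\text{for all }x\in\mathbb X\text{ and all }k .
$$

This is clear for $N=0$. For the step it suffices to treat the index $i=\iota(x)$, which minimizes the right side. Put $d=\|x-x_i\|$. The next state $f(x,u_i)$ lies in $\mathbb X$, within $L_fd$ of $x_{i^+}$. By (5), the induction hypothesis at $i^+$, and (3),

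$$
S_{N+1}(x)\le\big[c(x_i,u_i)+(1-\gamma L_f)\lambda d\big]+\gamma\big[J_{i^+}+\lambda L_fd\big]=J_i+\lambda d .
$$

This completes the induction. Now take the supremum over $N$. ∎

**Theorem 2 (Performance guarantees).** *Assume the hypotheses of Theorem 1 and let $\beta,\eta>0$. Suppose that every $x\in\mathbb X$ has an index $k$ with*

$$
\big(\lambda+(1+\beta)L_J\big)\|x-x_k\|\le\beta\,(J_k+\eta).\tag{6}
$$

*Then, for all $x\in\mathbb X$,*

$$
\frac{J^\pi(x)-J_\varepsilon(x)}{J_\varepsilon(x)+\eta}\le\beta,
\qquad
\frac{J^\pi(x)-J(x)}{J(x)+\eta}\le\beta+(1+\beta)\frac{L\varepsilon}{\eta}.\tag{7}
$$

**Proof.** Put $d=\|x-x_k\|$. Theorem 1, condition (6) and Assumption 3 give, in this order,

$$
J^\pi(x)+\eta\;\le\;J_k+\eta+\lambda d\;\le\;(1+\beta)(J_k+\eta-L_Jd)\;\le\;(1+\beta)\big(J_\varepsilon(x)+\eta\big).
$$

This is the first bound. The second follows from $J_\varepsilon+\eta\le J+\eta+L\varepsilon\le(1+L\varepsilon/\eta)(J+\eta)$. ∎

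Condition (6) is the coverage condition of Pan et al. (2026, Theorem 2) with their parameter $\delta$ set to $1$.

We now recover the statements of CPM. The first inequality of the main chain in their Appendix B.2 is $Q(x,u_i)\le J_i+L_J\|x-x_i\|$, where $i=\iota(x)$ and $Q$ is the action-value function of the conservative problem. Since $Q$ is infinite at infeasible pairs, that step asserts at least that

$$
f(x,u_i)\in\mathbb X\quad\text{and}\quad c(x,u_i)+\gamma J_\varepsilon\big(f(x,u_i)\big)\le J_i+L_J\|x-x_i\|.\tag{8}
$$

This is the missing hypothesis. Assumption 3 controls $\min_uQ(\cdot,u)$, but it does not control $Q(\cdot,u_i)$.

**Corollary 1 (Theorems 1 and 2 of CPM, corrected).** *Suppose that $\mathcal D$ contains trajectories, that (4) holds, and that (8) holds for every $x\in\mathbb X$ with $i=\iota(x)$. Then $J^\pi\le J^\lambda_{\rm ub}$ on $\mathbb X$.*

*Suppose also that $\beta,\eta>0$ and that every $x\in\mathbb X$ has an index $k$ with*

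$$
\|x-x_k\|\le\frac{\beta}{(2+\beta)\lambda}(J_k+\eta).\tag{9}
$$

*Then (7) holds. In particular, if $\eta>L\varepsilon$,*

$$
\sup_{x\in\mathbb X}\frac{J^\pi(x)-J(x)}{J(x)+\eta}\le\frac{\beta\eta+L\varepsilon}{\eta-L\varepsilon}.\tag{10}
$$

**Proof.** Recursive feasibility is part of (8). With $d=\|x-x_i\|$, subtracting (3) from (8) gives

$$
c(x,u_i)-c(x_i,u_i)\le L_Jd+\gamma\big[J_\varepsilon(f(x_i,u_i))-J_\varepsilon(f(x,u_i))\big]\le(1+\gamma L_f)L_Jd .
$$

By (4), this implies (5). Since $\lambda\ge L_J$, (9) implies (6). Finally, the right side of (10) equals $\beta+(1+\beta)L\varepsilon/(\eta-L\varepsilon)$, which exceeds the second bound in (7). ∎

Corollary 1 assumes nothing that the original proof does not use. It also needs no separate feasibility cover.

**Remark 1 (Finite horizons and suboptimal data).** If $\lambda\ge L_J$, the induction can start from $S_0=J_\varepsilon$. The bound then holds over every finite horizon $N$ with terminal cost $\gamma^NJ_\varepsilon$. Also, Theorem 1 uses the stored costs only through $J_i\ge0$ and $J_i\ge c(x_i,u_i)+\gamma J_{i^+}$. Applied to the stage cost $\delta c$, it therefore replaces both Step 2 and the comparison lemma in the proof of Pan et al. (2026, Theorem 1).

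**On checking condition (5).** The condition is immediate if $c$ is $L_c$-Lipschitz in the state and $(1-\gamma L_f)\lambda\ge L_c$. In particular, (4) implies (5) whenever $L_J$ is taken to be the constant $L_c/(1-\gamma\max\{L_f,L_u\})$ from Proposition 1 of CPM, where $L_u$ is the Lipschitz constant of $f$ in the control. For the following class of problems, no additional regularity has to be assumed.

**Proposition 2 (Separable costs, inactive state constraint).** *Suppose that $c(x,u)=q(x)+r(u)$, that $f(\mathbb X\times\mathbb U)\subseteq\mathbb X_{-\varepsilon}$, and that (4) holds. Then $\pi$ is recursively feasible and (5) holds. Hence, for such problems, Corollary 1 is true without hypothesis (8).*

The proof is in Appendix A.2.

## 5. Examples

Both examples have infinite horizon and satisfy all standing assumptions of CPM, including $f(0,0)=0$ and Lipschitz continuity of $f$ in the control.

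**Example 1 (The stage-cost bound cannot be dropped).** Fix $\gamma\in(0,1]$. For $a,K>0$, let

$$
\mathbb X=\mathbb U=[-a,a],\qquad f(x,u)=x/2,\qquad c(x,u)=|x|+K|x-u|,\qquad\varepsilon=a/2 .
$$

At every feasible erosion level, including zero, the optimal control is $u=x$ and the optimal cost is $|x|/(1-\gamma/2)$. Thus $L_f=1/2$, $L_J=1/(1-\gamma/2)$, and any $L>0$ is valid. None of these constants depends on $K$.

The dataset $\{(0,0,0)\}$ contains trajectories and is an $\varepsilon/L_f$-cover. Its policy $\pi\equiv0$ is recursively feasible, and

$$
J^\pi(x)=(1+K)L_J|x|,\qquad J^\lambda_{\rm ub}(x)=\lambda|x| .
$$

So $J^\pi\le J^\lambda_{\rm ub}$ if and only if $1+K\le(1-\gamma L_f)\lambda$, which is exactly (5). The constant in (5) is therefore sharp.

Now fix any $\lambda$ satisfying (4) and any $\beta,\eta>0$. Take $a=\beta\eta/((2+\beta)\lambda)$, so that (9) holds, and take $L<\eta/\varepsilon$. Every printed hypothesis of Theorems 1 and 2 of CPM then holds for all $K$. At $x=a$, both relative gaps equal $KL_Ja/(L_Ja+\eta)$. For large $K$, all conclusions of both theorems fail.

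**Example 2 (The printed cover does not give feasibility).** Let

$$
\mathbb X=[-1,1],\qquad\mathbb U=[-2,2],\qquad f(x,u)=u-x,\qquad c(x,u)=1+x,\qquad\gamma=\tfrac12 .
$$

At any erosion level $\varepsilon\in[0,1]$ it is optimal to move to $-1+\varepsilon$ and stay there. Hence $J_\varepsilon(x)=1+x+\varepsilon$ and $L=L_J=L_f=1$. Take $\varepsilon=\frac12$ and

$$
\mathcal D=\big\{(-\tfrac12,-1,1),\ (\tfrac12,0,2)\big\}.
$$

This dataset contains trajectories and is an $\varepsilon/L_f$-cover. Every $\lambda\ge3$ satisfies (4) and (5). However, for $0<x<1/(2\lambda)$,

$$
1+\lambda\big(x+\tfrac12\big)<2+\lambda\big(\tfrac12-x\big).
$$

The policy therefore applies $u=-1$, and the next state is $-1-x\notin\mathbb X$.

## 6. Conclusions & Future work

Given recursive feasibility and the stage-cost bound (5), the policy evaluation inequality is a one-inequality induction along stored successors. The performance guarantee is then a rearrangement of the coverage condition. Both conditions follow, at the original threshold, from the action-value bound used in the original proof, and neither can be omitted. It would be useful to know which problems with active state constraints admit an analogue of Proposition 2.

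## Appendix A. Proofs

### A.1. Proposition 1

Fix $x\in\mathbb X$ and write $d_k=\|x-x_k\|$. Let $i=\iota(x)$, and choose $k$ with $d_k\le\gamma\varepsilon$. Minimality of $i$ and Assumption 3 give

$$
\lambda(d_i-d_k)\le J_k-J_i\le L_J(d_i+d_k),
$$

that is, $(\lambda-L_J)d_i\le(\lambda+L_J)d_k$. The threshold in (4) can be written as $\lambda-L_J\ge\gamma L_f(\lambda+L_J)$. Hence $\gamma L_fd_i\le d_k\le\gamma\varepsilon$. It follows that $f(x,u_i)$ is within $\varepsilon$ of $f(x_i,u_i)\in\mathbb X_{-\varepsilon}$, so it lies in $\mathbb X$. ∎

### A.2. Proposition 2

Recursive feasibility is immediate. Fix $x\in\mathbb X$, and let $i=\iota(x)$ and $v=\pi^\star(x)$. The control $v$ is optimal at $x$ and admissible at $x_i$, so (2) gives

$$
J_\varepsilon(x)=q(x)+r(v)+\gamma J_\varepsilon(f(x,v)),\qquad
J_\varepsilon(x_i)\le q(x_i)+r(v)+\gamma J_\varepsilon(f(x_i,v)).
$$

Subtracting, and using Assumptions 1 and 3,

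$$
q(x)-q(x_i)\le J_\varepsilon(x)-J_\varepsilon(x_i)+\gamma\big[J_\varepsilon(f(x_i,v))-J_\varepsilon(f(x,v))\big]\le(1+\gamma L_f)L_J\|x-x_i\| .
$$

The left side equals $c(x,u_i)-c(x_i,u_i)$, so (4) gives (5). The last assertion follows because the proof of Corollary 1 uses (8) only to obtain recursive feasibility and (5). ∎
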